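# A Worst-Case Analysis of Distributional Q-Learning Without Expectation-Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyle, Castro and Bellemare (2019) proved that descending the Cramér distance in the cumulative distribution function (CDF) reproduces the value estimates of expected reinforcement learning exactly, while descending it in the probability mass function (PMF) does not. Their counterexample is a small discrepancy after one update, which leaves room for an approximate form of equivalence. We determine how much room there is in tabular control, for rules given by a quadratic loss and a linear parametrization. In undiscounted problems with terminal rewards, the worst lasting overestimate equals an explicit constant that depends only on the eigenspaces of the rule. The greedy policy obeys a zero-one law: either the rule is expectation-equivalent, or its policy can lose almost the whole range of returns at every late step. With discounting, the PMF rule on ten or more atoms has no error bound at all. Although returns lie in $[0,1]$, its value estimate at one state can stay above any prescribed number forever.

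## 1 Introduction

Distributional reinforcement learning predicts the law of the return, and usually acts on the mean of that prediction (Bellemare, Dabney and Munos 2017). Lyle, Castro and Bellemare (2019) asked when this detour changes anything. They called a distributional rule *expectation-equivalent* to an expected one if the two have the same means after every common sequence of samples. They proved this property for the mixture update and for the CDF gradient of the Cramér distance, and their Proposition 7 shows that it fails for the PMF gradient. In their tabular experiments, the PMF gradient did about as well as Q-learning on one task and worse on another.

Exact equivalence is a strong requirement, and one might hope to extend their results to other rules in a weaker form:

1. **Small overestimation:** a rule close to an equivalent one overestimates values only slightly.
2. **Good policies:** such a rule eventually acts almost optimally.
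3. **Bounded error:** at the least, its eventual error is bounded by a constant that does not depend on the environment.

Earlier work does not decide these questions. Rowland et al. (2018) proved convergence in control, given a unique optimal policy, for the mixture update, which is expectation-equivalent. Instabilities of distributional control are known (Bellemare, Dabney and Munos 2017; Achab et al. 2023), but in those examples the means still converge. Quantile methods can learn wrong means because their fixed points are biased (Rowland et al. 2019), whereas the rules studied here have correct fixed points.

Closest to our setting, Bellemare et al. (2019) built the S51 algorithm on the PMF gradient. They analysed it for policy evaluation and asked whether the Cramér loss makes control more stable. Later guarantees for linear, softmax and asynchronous categorical methods also concern policy evaluation (Peng et al. 2025; Kastner et al. 2025; Kaya and Hashemi 2026).

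In this paper we show that all three hopes fail, and we find the worst case for each.

## 2 Background

Fix $K\ge3$ atoms $z_i=i/(K-1)$, for $i=0,\dots,K-1$. We consider finite Markov decision processes (MDPs) with discount $\gamma\le1$, in which the only reward is paid on termination and equals one of the atoms. Returns therefore lie in $[0,1]$, and no target is ever clipped. When $\gamma=1$, we require every policy to terminate almost surely. The optimal values are $Q^*$ and $V^*$.

Let $\delta_i\in\mathbb R^K$ be the point mass at $z_i$, let $\bar p$ be the uniform distribution, and let $H$ be the space of vectors whose coordinates sum to zero. Write $m(p)=\sum_i z_ip_i$.

The learner stores a vector $p_n(e)$ of total mass one for each *entry* $e=(x,a)$. As in Lyle, Castro and Bellemare (2019), negative coordinates are allowed. Its estimates are $Q_n(e)=m(p_n(e))$ and $V_n(x)=\max_aQ_n(x,a)$, and $\sigma_n$ is a greedy policy for $Q_n$.

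At each step, an entry $e$ is drawn independently from a fixed distribution of full support, and a transition is sampled from it. If the transition terminates with reward $z_i$, the target is $q=\delta_i$. If it moves to $x'$, the target is $p_n(x',\sigma_n(x'))$ with its atoms scaled by $\gamma$, followed by the Cramér projection. This projection splits each mass between the two neighbouring atoms so as to preserve the mean. An *instance* is an MDP together with a sampling distribution.

**Definition 1 (Gradient rule).** A gradient rule is an update
$$p_{n+1}(e)=p_n(e)+\alpha_nM\big(q-p_n(e)\big),$$
where $M:H\to H$ is linear and diagonalizable with positive eigenvalues. We write $\lambda_1,\dots,\lambda_J$ for its distinct eigenvalues and $E_1,\dots,E_J$ for its spectral projections. The rule *leaks* if some $u\in H$ has $m(u)=0$ and $m(Mu)\neq0$.

Gradient descent on a positive definite quadratic loss, under any affine parametrization of the unit-mass vectors, has this form. Indeed, $M$ is then a product of two positive definite maps. Step sizes are deterministic and positive, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

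If the rule does not leak, then $m\circ M=\lambda m$ on $H$ for some $\lambda>0$. The means then follow Q-learning with step sizes $\lambda\alpha_n$, so the rule is expectation-equivalent. Under our assumptions, Q-learning with any bounded rewards converges almost surely to the optimal values (Tsitsiklis 1994). A rule that leaks is not expectation-equivalent, because its next mean is not determined by its current means.

The squared Cramér distance gives two examples. The **CDF rule** has $M=\frac{2}{K-1}I$. The **PMF rule** has $M=\frac{2}{K-1}G^{-1}$, where $G$ is the Laplacian of the path on the atoms, restricted to $H$. Here we project the PMF gradient onto $H$ so that mass is conserved, which gives the tabular S51 update on unit-mass vectors.

The eigenvalues of $G$ are distinct, and its eigenvectors are
$$\phi_j(i)=\cos\frac{j\pi(i+1/2)}{K},\qquad j=1,\dots,K-1.$$
The Laplacian sends the centred vector of atoms to a nonzero multiple of $\delta_{K-1}-\delta_0$. That vector is therefore not an eigenvector when $K\ge4$, and so the PMF rule leaks for $K\ge4$.

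**Definition 2.** A property holds *permanently* on an instance if, for every $\vartheta>0$, there is an $s>0$ for which the following is true. Whenever $\sum\alpha_n^2\le s$ and all entries start at the same probability vector, the property holds for all but finitely many $n$ with probability at least $1-\vartheta$.

## 3 The Clocked Circuit Method

Since $M$ is invertible, all gradient rules have the same fixed points, and their means are $Q^*$. A lasting error must therefore come from the dynamics. Our lower bounds combine three mechanisms, made precise in Section 6.

**A leak drives a clock.** When the greedy action changes, the mean of the target moves continuously but its shape jumps. A leak turns that jump into a temporary change of mean, which can cause the next switch. We obtain a relay oscillator of the kind studied in control theory (Tsypkin 1984). Other states can read it and switch between distributions on a prescribed schedule.

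**A chain separates the eigenspaces.** Along a long chain of states, the $j$th spectral component of a signal travels at a speed proportional to $\lambda_j$. With the right schedule, components of different distributions arrive together and form a vector that no policy could produce. This is the principle of pulse compression in radar (Klauder et al. 1960).

**A maximum makes the error last.** Each chain is badly wrong only briefly, but finitely many chains cover every late moment. A state that chooses among them is then wrong all the time. That maximization turns fluctuations into overestimates was observed by Thrun and Schwartz (1993). Here the fluctuations survive as the step size vanishes.

## 4 Analysis of Worst-Case Differences

Proofs are in Section 6. Every instance constructed below can be taken to have a unique optimal policy. On each of them, the CDF rule converges to $Q^*$ from the same samples.

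### Overestimation

Define
$$\Delta(M)=\max\Big\{\sum_{j=1}^J m\big(E_j(\nu_j-\nu_0)\big)\Big\},$$
where the maximum is over probability vectors $\nu_0,\dots,\nu_J$ with $m(\nu_j)\le m(\nu_0)$ for all $j$.

**Proposition 1.** *Let $M$ be a gradient rule.*

*(a) On every undiscounted instance, almost surely $\limsup_n\big(Q_n(e)-Q^*(e)\big)\le\Delta(M)$ for every entry $e$.*

*(b) For every $\varepsilon>0$, there is an undiscounted instance with a state $x$ at which $V_n(x)\ge V^*(x)+\Delta(M)-\varepsilon$ permanently. The same holds for every discount close enough to $1$.*

*(c) $\Delta(M)>0$ if and only if $M$ leaks.*

In the worst case, then, the learner behaves as though each spectral component could follow its own policy. Russell and Zimdars (2003) identified this kind of optimism in agents that run a separate Q-learner for each component of a reward. Here it arises even though all components share one greedy action.

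The constant depends only on the eigenspaces. Adding an arbitrarily small positive multiple of the PMF update to the CDF update therefore gives the same $\Delta$ as the PMF rule itself. For large $K$, that constant is about $0.164$.

### The greedy policy

For the greedy policy, even the eigenspaces do not matter.

**Proposition 2.** *Let $M$ be a gradient rule that leaks. For every $\varepsilon>0$, there is an undiscounted instance on which, permanently,*
$$\|Q_n-Q^*\|_\infty\ge1-\varepsilon\qquad\text{and}\qquad\|V^*-V^{\sigma_n}\|_\infty\ge1-\varepsilon .$$
*The same holds for every discount close enough to $1$.*

No policy can lose more than $1$. The worst eventual loss of a gradient rule is thus $0$ if it is expectation-equivalent and $1$ if it is not. The state at which the loss occurs may change with $n$.

### Discounted problems

One might expect discounting to improve the bound of Proposition 1(a). Instead it can remove the bound, because the discounted backup mixes the eigenspaces and lets the error compound.

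**Proposition 3.** *Let $K\ge10$, and let $M$ be the PMF rule or any gradient rule with the same eigenspaces. For every $N\ge2$ and $\varepsilon>0$, there is an instance with $\gamma<1$ and a state $x$ with the following properties. One action at $x$ pays $1$ with certainty, and every other action at $x$ has optimal value at most $\varepsilon$. Yet, permanently, $V_n(x)\ge N$ and the action that pays $1$ is not greedy.*

This covers the usual choice of $51$ atoms, and rules arbitrarily close to the CDF rule. Since a table is a linear model with one-hot features, the example also belongs to the linear setting.

## 5 Discussion and Future Work

We have measured the cost of giving up expectation-equivalence within the class of gradient rules. Our findings are:

1. Without discounting, the worst overestimate is exactly $\Delta(M)$.
2. The worst loss of the greedy policy is either zero or the whole range of returns.
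3. With discounting, the error of the PMF rule on ten or more atoms has no bound independent of the instance.

These are worst-case statements, and they do not predict behaviour on ordinary tasks. The instances are large, their sampling distributions are far from uniform, and their discounts are close to one. Estimates above $1$ also require negative masses, so Proposition 3 does not apply to softmax outputs.

We do not know whether uniform sampling suffices, or whether the estimates can tend to infinity on a single instance. We have not tried to optimize the threshold of ten atoms.

## 6 Proofs of main results

We write $|\cdot|$ for the $\ell_1$ norm, so that $|m(w)|\le|w|$. For a table, it denotes the largest norm of an entry. In Sections 6.1–6.3, $M$ leaks. Fix $u\in H$ with
$$m(u)=0,\qquad m(Mu)>0,\qquad |u|\le \frac1{4K}.$$
Let $v=\delta_{K-1}-\delta_0$, so that $m(v)=1$.

### 6.1 Networks and their trajectories

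Define the linear map $L$ by $L\delta_i=i(\delta_{i-1}-\delta_i)$. When $(1-\gamma)(K-1)\le1$, scaling by $\gamma$ and then projecting is exactly the map $I+(1-\gamma)L$. Since $L$ generates a Markov chain, its resolvent $T_\rho=(I-\rho L)^{-1}$ preserves probability vectors for all $\rho\ge0$.

Call a map of $H$ *stable* if its eigenvalues have positive real parts. Fix $\rho_0>0$ such that $M(I-\rho L)$ is stable for $0\le\rho\le\rho_0$.

We describe an entry $e$ by its probabilities $P_e(x')$ of moving to each state and by a vector $\nu_e$. The $i$th coordinate of $\nu_e$ is the probability of terminating with reward $z_i$.

The **clock** is a state with actions $a\in\{-1,0,1\}$. Action $a$ returns to the clock with probability $\eta(1+a)$, and has terminal vector
$$\nu_a=\big(1-\eta(1+a)\big)\bar p+au-|a|\kappa v .$$
The positive parameters $\eta\le1/4$ and $\kappa\le1/(4K)$ are fixed in Lemma 3. These bounds make $\nu_a$ nonnegative. The undiscounted optimal value of the clock is $1/2$.

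A **network** consists of the clock followed by finitely many states, each of which can move only to earlier states. Every entry has a *rate* $\Lambda_e>0$, equal to $1$ at the clock. It also has a parameter $\rho_e\in[0,\rho_0]$, which is zero unless specified and may be positive only at states with one action.

For a table $p$ and a policy $\pi$, the *drift* of entry $e$ is
$$F_e(p,\pi)=\Lambda_eM(I-\rho_eL)\big(T_{\rho_e}q_e-p(e)\big),\qquad q_e=\nu_e+\sum_{x',a'}P_e(x')\pi(a'|x')\,p(x',a'). \tag{1}$$
The *value* of an entry outside the clock is defined recursively as
$$\frac{m(\nu_e)+\sum_{x'}P_e(x')V(x')}{1+\rho_e},$$
where the value $V$ of a state is the largest value of its entries.

We use two kinds of trajectory, in the spirit of Benaïm, Hofbauer and Sorin (2005).

An **ideal trajectory** is a bounded Lipschitz function $p$ on $\mathbb R$ with $\dot p=F(p,\pi_t)$ almost everywhere. Here $\pi_t$ is measurable and, for almost every $t$, supported on actions that are greedy for $p(t)$.

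For $0<\zeta\le1$, a **$\zeta$-trajectory** is a right-continuous step function $(p(t),\sigma(t))$ on $[0,\infty)$ with three properties. All entries of $p(0)$ equal one probability vector. The deterministic policy $\sigma(t)$ is greedy for $p(t)$. Finally, for $0\le s\le t\le s+1$,
$$\Big|\sum_{r\in(s,t]}\chi(r-)\big(p(r)-p(r-)\big)-\int_s^t\chi(r)F\big(p(r),\sigma(r)\big)\,dr\Big|\le\zeta \tag{2}$$
whenever $\chi(r)$ is the indicator that the clock's action under $\sigma(r)$ lies in a fixed subset of $\{-1,0,1\}$. In particular, (2) holds with $\chi\equiv1$.

**Lemma 1.** *Let $\eta$ be small enough, depending only on $M$, and fix a network.*

*(i) Its $\zeta$-trajectories share a bound. This bound is valid on $[0,T]$ as soon as (2) holds on $[0,T]$.*

*(ii) Its ideal trajectories share a bound and a Lipschitz constant, and form a compact set under locally uniform convergence.*

*(iii) If $p^k$ are $\zeta_k$-trajectories with $\zeta_k\to0$, and $t_k\to\infty$, then a subsequence of $p^k(t_k+\cdot)$ converges locally uniformly to an ideal trajectory.*

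*Proof.* Let $A$ be stable and let $w,q$ take values in $H$. Suppose that
$$R(t)=w(t)-w(0)-\int_0^tA(q-w)$$
changes by at most $\zeta$ over intervals of length at most one. Variation of constants gives
$$\Big|w(t)-e^{-At}w(0)-\int_0^tAe^{-As}q(t-s)\,ds\Big|\le C_A\zeta. \tag{3}$$
Indeed, the expression inside the norm equals $e^{-At}R(t)+\int_0^tAe^{-As}\big(R(t)-R(t-s)\big)ds$, and $|R(t)-R(t-s)|\le(1+s)\zeta$. Similarly, if $w$ and $q$ are bounded and $\dot w=A(q-w)$ on $\mathbb R$, then
$$w(t)=\int_0^\infty Ae^{-As}q(t-s)\,ds. \tag{4}$$

By (1), these formulas apply to each $p(e)-\bar p$. Over the three clock entries they give $\sup|w|\le C+C\eta\sup|w|$, which is a bound when $\eta$ is small. Bounds for the other states follow in order. This proves (i) and bounds the ideal trajectories.

The drifts are then bounded too. The Arzelà–Ascoli argument gives convergent subsequences in (ii) and (iii), using $|p^k(t)-p^k(s)|\le C|t-s|+\zeta_k$ on unit intervals for (iii). Pass to a further subsequence along which the policies converge weak-$*$. Since $F$ is affine in the policy, the integral equation passes to the limit. An action that is not greedy for the limit at time $t$ is not greedy near $t$ for large $k$. Hence the limiting policy is greedy almost everywhere. ∎

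We turn a network into an instance $\mathcal I_\gamma$ as follows. An entry with $\rho_e=0$ keeps its transitions and has sampling weight $\Lambda_e$. For an entry with $\rho_e>0$, put $\omega_e=(1-\gamma)/\rho_e$. It stays at its own state with probability $1-\omega_e$, otherwise makes its listed transition, and has sampling weight $\Lambda_e/\omega_e$. Entries are sampled in proportion to their weights. If every $\rho_e$ is zero, we also allow $\gamma=1$.

Let $Z$ be the total weight, and place iterate $n$ at time $\sum_{k<n}\alpha_k/Z$.

**Lemma 2.** *The optimal values of $\mathcal I_\gamma$ tend to the values of the network as $\gamma\to1$. Fix $\zeta$. For every $\gamma$ close enough to $1$ and every $\vartheta>0$, if $\sum\alpha_n^2$ is small enough, then the iterates form a $\zeta$-trajectory with probability at least $1-\vartheta$. This holds from any common initial probability vector, and survives a small enough perturbation of the transition probabilities.*

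*Proof.* The clock's optimal value is continuous in $\gamma$. For an entry with $\rho_e>0$, the Bellman equation gives
$$Q^*(e)=\frac{m(\nu_e)+\gamma\sum_{x'} P_e(x')V^*(x')}{\rho_e+\gamma}.$$
The first claim follows by induction over the states.

Write $B=I+(1-\gamma)L$. For an entry with $\rho_e>0$, the expected increment per unit time is
$$\frac{\Lambda_e}{\omega_e}M\Big((1-\omega_e)Bp(e)+\omega_e\big(\nu_e+B(q_e-\nu_e)\big)-p(e)\Big).$$
This equals $F_e+O(1-\gamma)$ uniformly on bounded sets. The same conclusion is immediate when $\rho_e=0$.

Stop the process when it first exceeds the bound of Lemma 1(i). Before that time,
$$p_{n+1}-p_n=\frac{\alpha_n}{Z}\big(F(p_n,\sigma_n)+r_n+\xi_n\big),$$
where the $\xi_n$ are bounded martingale differences. If $\gamma$ is close to $1$ and the perturbation is small, then $|r_n|\le\zeta/8$.

If $\sum\alpha_n^2$ is small, Doob's inequality shows that, with probability at least $1-\vartheta$, the finitely many stopped martingales $\sum_n(\alpha_n/Z)\chi_n\xi_n$ all stay below $\zeta/8$ in norm. The errors at the two ends of an interval are $O(\sup_n\alpha_n)$, which is also small. On this event, (2) holds up to and including the stopping time. By Lemma 1(i), the process therefore never stops. ∎

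### 6.2 The clock

Write $w_a=p(\text{clock},a)-\bar p$. In this subsection, $\sigma$ denotes the greedy action at the clock. Put
$$D=\frac{w_1-w_{-1}}2,\qquad S=w_0-\frac{w_1+w_{-1}}2,\qquad y=m(D),\qquad g=m(S).$$
Since $w_a=w_0+aD-|a|S$, the action $\sigma$ maximizes $ay-|a|g$. The drifts of $w_a$, $D$ and $S$ are, respectively,
$$M\big(au-|a|\kappa v+\eta(1+a)w_\sigma-w_a\big),\qquad M(u+\eta w_\sigma-D),\qquad M(\kappa v-S). \tag{5}$$

The *signal* of an ideal trajectory is the restriction of $y$ to $[-1,0]$. Let $\mathcal Y$ be the set of uniform limits on $[-1,0]$ of functions $y^k(t_k+\cdot)$, where $y^k$ comes from a $\zeta_k$-trajectory of the clock, $\zeta_k\to0$ and $t_k\to\infty$. Its members share a bound and a Lipschitz constant, and a diagonal argument shows that it is closed. Thus $\mathcal Y$ is compact.

**Lemma 3.** *The parameters $\eta,\kappa$ can be chosen so that every $y\in\mathcal Y$ is strictly monotone on some interval $I_y=(-h_y,0]$.*

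*Proof.* Constants $C$ depend only on $M$, $K$ and $u$. Take $\zeta\le\kappa\le\eta$. Since $D(0)=S(0)=0$, equations (3) and (5) give
$$|w_a-au|\le C(e^{-\lambda t}+\eta),\qquad |y+m(e^{-Mt}u)|\le C\eta,\qquad |S-\kappa v|\le C(\kappa e^{-\lambda t}+\zeta), \tag{6}$$
where $\lambda=\min_j\lambda_j$. Put $\beta=\eta\,m(Mu)>0$ and $b=m(M(D-u))$. The drift of $y$ is
$$\beta\sigma-b+\eta\,m\big(M(w_\sigma-\sigma u)\big).$$

*Choice of parameters.* The analytic function $m(e^{-Mt}u)$ has nonzero derivative at $0$, so it is nonzero at arbitrarily large times. Choose such a time $T_0$, large. Then choose $\eta$, $h\le 1/2$, $\kappa$ and an upper bound on $\zeta$, each small enough in terms of the earlier choices. By (6) and (2), we can arrange the following for $t\ge T_0$:

- The drift of $y$ is within $\beta/16$ of $\beta\sigma-b$.
- We have $\kappa/2\le g\le2\kappa$, and the drift of $g$ is at most $\beta/16$ in absolute value.
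- The function $b$ varies by at most $\beta/4$ on each interval of length $2h$.
- We have $|y|>2\kappa$, and hence $\sigma\ne0$, on $[T_0,T_0+h]$.
- We have $\kappa\le\beta h/100$.

*A convexity inequality.* Let $\Phi$ be a convex function of $(y,g)$. Suppose that along the trajectory it has a subgradient $\Gamma_\sigma$ that depends only on $\sigma$. Summing the subgradient inequality over the jumps and applying (2) gives, for $s\le t\le s+1$,
$$\Phi(t)-\Phi(s)\ge\int_s^t\Gamma_\sigma\cdot\big(\text{drift of }(y,g)\big)-C\zeta. \tag{7}$$

*The clock does not stop.* Let $W_i=[T_0+ih,T_0+(i+1)h]$. We show by induction that $\sigma=0$ for at most half of each $W_i$. This holds for $W_0$. On $W_i\cup W_{i+1}$, one of three cases occurs.

**Case A: $|b|\le\beta/2$ throughout.** Take $\Phi=\max_a(ay-|a|g)\ge0$, with $\Gamma_\sigma=(\sigma,-|\sigma|)$. The integrand in (7) is zero when $\sigma=0$, and at least $3\beta/8$ otherwise. By the induction hypothesis, for small $\zeta$,
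$$\Phi(t)\ge\frac{3\beta h}{16}-C\zeta\ge\frac{\beta h}8\qquad\text{for }t\in W_{i+1}. \tag{8}$$
Hence $\sigma\neq0$ on $W_{i+1}$.

**Case B: $b\ge\beta/4$ throughout.** Take $\Phi=(g-y)^+$, with $\Gamma_\sigma=\mathbf 1\{\sigma\ne1\}(-1,1)$. For $s\le t$ in $W_i\cup W_{i+1}$, inequality (7) gives
$$\Phi(t)-\Phi(s)\ge\frac\beta8\,\mathrm{Leb}\{r\in[s,t]:\sigma(r)\ne1\}-C\zeta. \tag{9}$$
Whenever $\sigma(t)=0$, we have $\Phi(t)\le2g\le4\kappa$. So the total time with $\sigma=0$ in $W_i\cup W_{i+1}$ is at most $8(4\kappa+C\zeta)/\beta$. For small $\zeta$, this is less than $h/2$.

**Case C: $b\le-\beta/4$ throughout.** This is Case B with the signs of $y$, $\sigma$ and $b$ reversed.

This completes the induction.

*Limits.* Let $y\in\mathcal Y$. Pass to a subsequence along which the shifted clock trajectories converge. We may also assume that the same case holds on the pair $W_i\cup W_{i+1}$ with $t_k\in W_{i+1}$. This pair contains $[t_k-h,t_k]$. By (6), the limit has $g\equiv\kappa$.

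In Case A, (8) gives $|y(0)|>\kappa$. A single action $a\neq0$ is then greedy near time $0$.

In Case B with $y(0)<\kappa$, we have $\sigma\ne1$ on a fixed left neighbourhood of $0$ for large $k$. By (9), $y$ is strictly decreasing there, as required.

In Case B with $y(0)\ge\kappa$, inequality (9) shows that the time in $[-h,0]$ with $\sigma\neq1$ tends to zero. Case C is symmetric.

In every remaining situation, $|y(0)|\ge\kappa$ and the limit solves the linear system (5) with a constant $\sigma=a\ne0$ on a left neighbourhood of $0$. Extend this solution of the linear system to all times. Its $y$-coordinate is analytic, and as $t\to\infty$ it tends to
$$\frac{-\eta\kappa}{1-\eta(1+a)},$$
which has absolute value at most $\kappa/2$. It is therefore not constant, and so it is strictly monotone on a left neighbourhood of $0$. ∎

### 6.3 Circuits

Fix the clock of Lemma 3. A **circuit** is a network with an *output* state that has one action, $\rho=0$, and no incoming transitions. We combine circuits by letting them share the clock. A trajectory of the combined network restricts to a trajectory of each part.

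A set $\mathcal R$ of unit-mass vectors is **available at value $\mu$** if the following holds. Take any $y\in\mathcal Y$, finitely many distinct times $t_i\in I_y$, vectors $p_i\in\mathcal R$, and $\varepsilon>0$. Then there is a circuit such that:

- its output has value within $\varepsilon$ of $\mu$; and
- along every ideal trajectory with signal $y$, the output entry at time $t_i$ is at distance less than $\varepsilon$ from $p_i$, for all $i$.

We say that this circuit *displays* $p_i$ at $t_i$. Subsets of available sets are available.

Let $\mathcal P_\mu$ be the set of probability vectors with mean $\mu$, and define
$$\operatorname{box}(\mathcal R)=\Big\{\bar p+\sum_jE_j(p_j-\bar p):p_1,\dots,p_J\in\mathcal R\Big\}\supseteq\mathcal R .$$

**Lemma 4.** *(a) $\mathcal P_\mu$ is available at value $\mu$.*

*If $\mathcal R$ is available at value $\mu$, then:*

*(b) $\operatorname{box}(\mathcal R)$ is available at value $\mu$.*

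*(c) If $0\le\mu'\le\mu$ and some vector in $\mathcal R$ has mean below $\mu'$, then $\mathcal P_{\mu'}\cup\{p\in\mathcal R:m(p)>\mu'\}$ is available at value $\mu$.*

*(d) For $0<\rho\le\rho_0$, the set $T_\rho\mathcal R$ is available at value $\mu/(1+\rho)$.*

*Proof.* We use one fact repeatedly. Suppose $\dot p=\Lambda A(q-p)$ along an ideal trajectory, with $A$ stable and $q$ bounded independently of $\Lambda$. For a unit-mass vector $p_0$, (4) gives
$$p(t)-p_0=\int_0^\infty Ae^{-As}\big(q(t-s/\Lambda)-p_0\big)\,ds .$$
If $|q-p_0|\le\varepsilon'$ on $[t-\theta,t]$ for a fixed $\theta>0$, it follows that
$$|p(t)-p_0|\le C_A\varepsilon'+o(1)\qquad\text{as }\Lambda\to\infty, \tag{10}$$
uniformly over trajectories. By Lemma 1(ii), an entry of a fixed network that is close to $p_0$ at time $t$ is also close on such an interval.

A *reader* of a state is a new one-action state, with a large rate, that moves to the given state with probability one. It has the same value as that state.

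(a) By mixing all the $p_i$ with the same small amount of $\bar p$, which changes $\mu$ only slightly, we may assume that their coordinates are positive. The numbers $s_i=y(t_i)$ are distinct by Lemma 3. Take $Y>\max_i|s_i|$ and a small $\omega>0$.

Create a state with one action of rate $1$ for each $i$. Action $i$ moves to the clock with probability $\omega_i=\omega\eta(s_i+Y)$, and has terminal vector
$$p_i-\omega_i\bar p-\tfrac12\omega s_i^2v .$$
Let $w_\pi=\sum_a\pi(a|\text{clock})w_a$ and $U(t)=\int_0^\infty Me^{-Ms}w_\pi(t-s)\,ds$. By (4) and (5), $D=u+\eta U$, so $y=\eta\,m(U)$. By (4) again, entry $i$ equals $p_i-\frac12\omega s_i^2v+\omega_iU$. This is $p_i+O(\omega)$, and its mean is exactly
$$\mu+\omega\Big(Yy+\tfrac12y^2-\tfrac12(s_i-y)^2\Big).$$
Thus $i$ is the only greedy action on a fixed neighbourhood of $t_i$. The state has value $\mu+O(\omega)$. Append a reader and apply (10).

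(b) Suppose we must display $\bar p+\sum_jE_j(p_{ij}-\bar p)$ at $t_i$. Choose $\tau>0$ so small that the times $t_i-\tau/\lambda_j$ are distinct points of $I_y$. Take a circuit that displays $p_{ij}$ at $t_i-\tau/\lambda_j$ with high accuracy, and call its output entry $q$.

Append a chain of $\ell$ one-action states of rate $\ell/\tau$, each moving to the previous one. The value is unchanged. By (4), the last entry $p$ satisfies
$$E_j\big(p(t)-\bar p\big)=\mathbb E\Big[E_j\big(q(t-X_j)-\bar p\big)\Big],$$
where $X_j$ is a sum of $\ell$ independent exponential variables of rate $\ell\lambda_j/\tau$. It has mean $\tau/\lambda_j$ and standard deviation $\tau/(\lambda_j\sqrt\ell)$. The Lipschitz constant of $q$ does not depend on $\ell$, so a large $\ell$ gives the claim.

(c) Let $p^-\in\mathcal R$ have mean below $\mu'$. Take a first circuit, of value near $\mu$, that displays $p_i$ when $m(p_i)>\mu'$ and displays $p^-$ otherwise. By (a), take a second circuit, of value near $\mu'$, that displays $p_i$ when $p_i\in\mathcal P_{\mu'}$ and displays some member of $\mathcal P_{\mu'}$ otherwise.

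Add a state with two actions of large rate, leading to the two outputs. Its value is near $\mu$. At each $t_i$ the two prescribed means differ, and the larger belongs to $p_i$. If the displays are accurate enough, (10) and Lemma 1(ii) show that the greedy entry is close to $p_i$ on a fixed neighbourhood of $t_i$. Append a reader.

(d) Append a one-action state with parameter $\rho$ and a large rate, moving to the old output. Apply (10) with $A=M(I-\rho L)$, using the form (1) of the drift. Then append a reader. ∎

The next lemma shows that a circuit can display means far below its true value, however weak the leak.

**Lemma 5.** *Let $0<\mu<1$. Every finite set of probability vectors with means in $(0,\mu]$ is available at value $\mu$.*

*Proof.* Let $\mu_-$ be the smallest of these means. Choose $\theta>0$ with $[\mu_-,\mu]\subset[\theta/2,1-\theta/2]$. Since $\sum_j\lambda_jm(E_ju)=m(Mu)\ne0$, there is a $j$ with $d=\theta|m(E_ju)|>0$.

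For each $\mu'\in[\mu_-,\mu]$, some $\nu\in\mathcal P_{\mu'}$ has all coordinates at least $\theta/K$. Then $\nu\pm\theta u\in\mathcal P_{\mu'}$, so $\operatorname{box}(\mathcal P_{\mu'})$ contains $\nu\pm\theta E_ju$. One of these two vectors has mean $\mu'-d$.

Choose levels $\mu=\mu_0>\mu_1>\dots>\mu_k=\mu_-$ that include all the given means and have gaps smaller than $d$. Put $\mathcal R_i=\mathcal P_{\mu_0}\cup\dots\cup\mathcal P_{\mu_i}$. The set $\mathcal R_0$ is available at value $\mu$ by Lemma 4(a).

If $\mathcal R_i$ is available at value $\mu$, then so is $\operatorname{box}(\mathcal R_i)$. That set contains $\mathcal R_i$ and a vector of mean $\mu_i-d<\mu_{i+1}$. By Lemma 4(c), $\mathcal R_{i+1}$ is available at value $\mu$. ∎

**Lemma 6.** *Let $\{p\}$ be available at value $\mu$, and let $\varepsilon>0$. There are finitely many circuits sharing the clock, all with output values within $\varepsilon$ of $\mu$, and numbers $\zeta,T>0$ with the following property. Along every $\zeta$-trajectory and at every time $t\ge T$, some output entry is at distance less than $\varepsilon$ from $p$.*

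*Proof.* For each $y\in\mathcal Y$, take a circuit that displays $p$ at time $0$ with accuracy $\varepsilon$. By Lemma 1(ii), its ideal trajectories with output error at least $\varepsilon$ at time $0$ form a compact set. Their signals form a compact set that omits $y$. The circuit therefore works for all signals in a neighbourhood of $y$. Cover $\mathcal Y$ by finitely many such neighbourhoods, and combine the corresponding circuits.

If no $\zeta$ and $T$ worked, there would be $\zeta_k$-trajectories with $\zeta_k\to0$, and times $t_k\to\infty$, at which every output is at distance at least $\varepsilon$ from $p$. Lemma 1(iii) would give an ideal trajectory with the same property at time $0$ and with signal in $\mathcal Y$. This contradicts the choice of the cover. ∎

No transition enters an output. We may therefore regard the output entries as the actions of a single state, or add terminating actions beside them, without changing their dynamics. By (3), the estimate of an added terminating action is eventually within $O(\zeta)$ of its expected reward, and we are free to decrease $\zeta$. Lemma 2 then turns the conclusion of Lemma 6 into one that holds permanently on $\mathcal I_\gamma$.

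We can also make the optimal policy unique. Fix an optimal policy, and give every other action a small additional probability of terminating with reward $0$. All action values in our constructions are positive, so those actions become strictly suboptimal while $V^*$ is unchanged. Lemma 2 allows this perturbation.

### 6.4 Proof of Proposition 1

(a) We couple the learner with $J$ ordinary Q-learners on the same samples, following the coupling method of Lyle, Castro and Bellemare (2019). Put $f_j(p)=m(E_j(p-\bar p))$, so that $m(p)=\frac12+\sum_jf_j(p)$. The numbers $U^j_n(e)=f_j(p_n(e))$ obey
$$U^j_{n+1}(e)=(1-\lambda_j\alpha_n)U^j_n(e)+\lambda_j\alpha_nf_j(q)$$
at the sampled entry. On termination with reward $z_i$, we have $f_j(q)=f_j(\delta_i)$. On a move to $x'$, since $\gamma=1$, we have
$$f_j(q)=U_n^j\big(x',\sigma_n(x')\big)\le\max_aU^j_n(x',a).$$

Choose $n_0$ such that $\lambda_j\alpha_n\le1$ for all $j$ and all $n\ge n_0$. Starting from $U^j_{n_0}$, run Q-learning with step sizes $\lambda_j\alpha_n$ and with each terminal reward $z_i$ replaced by $f_j(\delta_i)$. By induction, its iterates dominate $U_n^j$.

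Fix $e$. By Tsitsiklis (1994), these iterates converge almost surely to $f_j(\nu_j)$, where $\nu_j$ is the law of the original terminal reward from $e$ under a policy that is optimal for the modified reward. Let $\nu_0$ be the corresponding law under a policy that is optimal for the original reward. Then $m(\nu_j)\le m(\nu_0)=Q^*(e)$, and
$$\limsup_nQ_n(e)-Q^*(e)\le\sum_j\big(f_j(\nu_j)-f_j(\nu_0)\big)\le\Delta(M).$$

(c) If $M$ does not leak, then $m\circ E_j$ equals $m$ for one $j$ and vanishes for the others. Hence $\Delta(M)=0$. If $M$ leaks, pick $j$ with $m(E_ju)\ne0$. Taking $\nu_j=\bar p\pm u$ with the appropriate sign, and all other vectors equal to $\bar p$, gives $\Delta(M)>0$.

(b) If $M$ does not leak, the claim follows from convergence to $Q^*$. Otherwise, take maximizers $\nu_0,\dots,\nu_J$ and replace each by $(1-\theta)\nu_j+\theta\bar p$ for a small $\theta>0$. The constraints still hold, all means lie in $(0,1)$, and the objective becomes $(1-\theta)\Delta(M)$.

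Put $\mu=m(\nu_0)$. By Lemmas 5 and 4(b), the vector $\bar p+\sum_jE_j(\nu_j-\bar p)$ is available at value $\mu$. Its mean is $\mu+(1-\theta)\Delta(M)$.

Apply Lemma 6 with accuracy $\varepsilon/4$, and make the outputs the actions of one state $x$. For $\theta$ small and $\gamma$ close to $1$, Lemma 2 gives the claim. We have not used Lemma 4(d), so every $\rho_e$ is zero and $\gamma=1$ is allowed. ∎

*The constant for the PMF rule.* Here $f_j=0$ for even $j$. For odd $j$,
$$f_j(\delta_i)=-\frac{\cos(j\pi/2K)}{K(K-1)\sin^2(j\pi/2K)}\,\phi_j(i),$$
which is at most $2/j^2$ in absolute value. By dominated convergence, as $K\to\infty$,
$$\Delta(M)\to\max_{0\le\mu\le1}\Big(\tfrac12-\mu+\sum_{j\text{ odd}}\psi_j(\mu)\Big),$$
where $\psi_j$ is the least nondecreasing concave majorant of $-4\cos(j\pi z)/(\pi j)^2$ on $[0,1]$. Numerical evaluation gives about $0.164$. No proof uses this number.

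### 6.5 Proof of Proposition 2

We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/6$. By Lemma 5, a probability vector of mean $\varepsilon'$ is available at value $1-\varepsilon'$. Apply Lemma 6 with accuracy $\varepsilon'$, keeping the output states separate. To each of them, add a terminating action with expected reward $3\varepsilon'$.

For $\gamma$ equal or close to $1$, every output entry has optimal value at least $1-3\varepsilon'$. By Lemma 2, it holds permanently that some output entry has estimate below $2\varepsilon'$, while every added action has estimate above $2\varepsilon'$.

The error at that output entry is at least $1-5\varepsilon'$. At its state, the greedy policy takes the added action and loses at least $1-6\varepsilon'=1-\varepsilon$. ∎

### 6.6 Proof of Proposition 3

We show that alternating parts (d) and (b) of Lemma 4 expands a rectangle in the plane of $\phi_1$ and $\phi_2$.

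*The matrix of $L$.* Put $\theta=\pi/K$, $s_j=\sin(j\theta/2)$ and $c_j=\cos(j\theta/2)$. The $\phi_j$ are orthogonal, with squared Euclidean norm $K/2$. Also $\phi_j(i-1)-\phi_j(i)=2s_j\sin(j\theta i)$. The matrix of $L$ on $H$ in this basis is therefore
$$L_{jk}=\frac{4s_j}{K}\sum_{i=0}^{K-1}i\,\sin(j\theta i)\big(c_k\cos(k\theta i)-s_k\sin(k\theta i)\big).$$
For integers $a$ with $0<|a|<2K$,
$$\sum_{i=0}^{K-1}i\sin(a\theta i)=-(-1)^a\frac K2\cot\frac{a\theta}2,\qquad\sum_{i=0}^{K-1}i\cos(a\theta i)=-(-1)^a\frac K2+\frac{(-1)^a-1}{4\sin^2(a\theta/2)} .$$
The product-to-sum formulas then give $L_{jj}=-\frac12-(K-1)s_j^2$ and, when $j+k$ is odd,
$$L_{jk}=\frac{2s_j^2c_jc_k}{s_j^2-s_k^2}\Big(1+\frac{2s_k^2}{K(s_j^2-s_k^2)}\Big).$$

Let $K\ge10$. Then $s_1^2\le\pi^2/(4K^2)<0.025$ and $(K-1)s_1^2<0.2225$. Moreover, $s_2^2=4s_1^2(1-s_1^2)$ and $c_1c_2>0.93$. The ratio
$$r=\frac{s_2^2}{s_2^2-s_1^2}=\frac{4(1-s_1^2)}{3-4s_1^2}$$
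lies in $[4/3,\,1.35]$. Hence
$$L_{11}\ge-0.73,\qquad L_{22}\ge-1.39,$$
$$|L_{12}|=2c_1c_2(r-1)\Big(1-\frac{2r}K\Big)\ge0.45,\qquad L_{21}\ge2c_1c_2r\ge2.48 .$$

Let $A$ be the $2\times2$ matrix with entries $|(T_\rho)_{jk}|$ for $j,k\in\{1,2\}$, and let $\mathbf h=(1,\,1.7)^\top$. We have $T_\rho=I+\rho L+O(\rho^2)$, and
$$-0.73+0.45\cdot1.7=0.035,\qquad 2.48-1.39\cdot1.7=0.117 .$$
We can therefore fix $\rho\in(0,\rho_0]$ such that, coordinatewise,
$$A\mathbf h\ge(1+0.03\rho)\,\mathbf h. \tag{11}$$

*Expanding rectangles.* For a probability vector $\nu$ and $\mathbf a\in\mathbb R_+^2$, let
$$X(\nu,\mathbf a)=\{\nu+b_1\phi_1+b_2\phi_2:|b_1|\le a_1,\ |b_2|\le a_2\}.$$
Neither $\phi_1$ nor $\phi_2$ is an affine function of $i$. So neither is orthogonal to $\{w\in H:m(w)=0\}$. It follows that $\operatorname{box}(\mathcal P_{1/2})$ contains $X(\bar p,c\,\mathbf h)$ for some $c>0$. By Lemma 4(a) and (b), this rectangle is available at value $1/2$.

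The set $T_\rho X(\nu,\mathbf a)$ contains $T_\rho\nu$. Relative to that point, its $\phi_j$-coordinate takes every value in $[-(A\mathbf a)_j,(A\mathbf a)_j]$, for $j=1,2$. Hence
$$\operatorname{box}\big(T_\rho X(\nu,\mathbf a)\big)\supseteq X(T_\rho\nu,A\mathbf a).$$
By Lemma 4(d) and (b), inequality (11) and induction, for every $k$ the rectangle
$$X\big(T_\rho^k\bar p,\ c(1+0.03\rho)^k\mathbf h\big)\quad\text{is available at value}\quad\tfrac12(1+\rho)^{-k}.$$

The centre of this rectangle is a probability vector. Also $m(\phi_1)\ne0$, because $\phi_1$ is strictly decreasing and sums to zero. For large $k$, the rectangle therefore contains a vector of mean above $N+1$ that is available at a value below $\varepsilon/3$.

*The instance.* Apply Lemma 6 to that vector, with accuracy $\min(1,\varepsilon/3)$. Make the outputs the actions of one state $x$, and add an action that terminates with reward $1$.

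For $\gamma<1$ close enough to $1$, Lemma 2 shows that every output action has optimal value at most $\varepsilon$. It also shows that, permanently, some output action has estimate above $N$ while the added action has estimate below $2\le N$. Thus $V_n(x)\ge N$, and the action that pays $1$ is not greedy. ∎
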